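# A Constant Factor Approximation Algorithm for Fault–Tolerant Facility Location with Independent Backups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In metric fault–tolerant facility location, each demand point $j$ is connected to $r_j$ distinct open facilities and pays a weighted sum of the distances to them. Distinct facilities, however, may fail together. We study the version in which the facilities serving a demand must be *independent* in a matroid common to all demands; for example, they must belong to different providers. For any matroid, any requirements and non-increasing weights, we give a deterministic 2.63 approximation. For arbitrary nonnegative weights we obtain a factor of 10.29. The main step is an integrality theorem: a fractional set of facilities can be rounded, at no increase in cost, so that every member of a given laminar family keeps the integer part of its fractional rank. This also solves the problem exactly on ultrametrics when the weights are non-increasing. If independence is required in two partition matroids at once, the problem becomes NP-hard to approximate within $\Omega(\log n)$.

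## 1 Introduction

A backup facility is useful only if it is still working when the closer facilities are not. Guha, Meyerson and Munagala [10] gave the first constant factor approximation for facility location with backups, in a model where any $r_j$ distinct facilities are acceptable to demand $j$. In that model two caches on one power supply protect a demand as well as two caches run by different providers. It is natural to ask whether a constant factor survives when the backups have to be independent of one another.

We express independence by a matroid on the facilities. A partition matroid says that the facilities serving a demand lie in different failure domains. A laminar matroid gives rules such as "at most one per rack and at most two per data center". If each facility stores a linear combination of the blocks of a file, a linear matroid says that the demand collects enough symbols to decode. The free matroid, in which every set is independent, gives back the problem of [10]. The matroid places no restriction on which facilities may be opened.

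We answer the question for every matroid. With non-increasing weights, as in [10], the ratio is 2.63. With arbitrary nonnegative weights, which include paying only for the farthest symbol needed to decode, it is 10.29. We know of no earlier constant factor, even for partition matroids.

Earlier rounding algorithms rely on one nearby facility being as good as another, so that it suffices to control how many are opened in each region. In a matroid the value of a facility depends on what else is open. A facility that helps a demand close to it may be redundant for a demand that draws on a larger region. We show that these conflicts can be resolved without loss when the regions form a laminar family, because the rank constraints of all the regions together define an integral polytope. We then replace the balls of a general metric by a laminar family, round on that family, and improve the result by adding facilities greedily.

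Finally, we show that the restriction to one matroid is needed. If backups must differ in two attributes, say provider and power supply, the problem encodes set cover even when all demands are at the same point.

## 2 Problem Statement

We are given facilities $\mathcal F$ and demand points $\mathcal D$ in a finite metric $c$, where distinct points may be at distance zero. Let $n=|\mathcal F|+|\mathcal D|$. Opening facility $i$ costs $f_i\ge 0$. A matroid on $\mathcal F$, with rank function $\rho$, is given by an independence oracle. Demand $j$ has an integer requirement $1\le r_j\le\rho(\mathcal F)$ and nonnegative weights $w_j^{(1)},\dots,w_j^{(r_j)}$. All numbers are rational. Except in Section 4.3, we assume
$$w_j^{(1)}\ge w_j^{(2)}\ge\dots\ge w_j^{(r_j)}.$$

A solution opens a set $S\subseteq\mathcal F$ and connects each $j$ to an independent subset of $S$ of size $r_j$. For each $r$, demand $j$ pays $w_j^{(r)}$ times its distance to the $r$-th closest member of that subset. We minimize the opening cost $f(S)=\sum_{i\in S}f_i$ plus the total assignment cost. We call this *facility location with independent backups*. A set $S$ is feasible exactly when $\rho(S)\ge R$, where $R=\max_j r_j$.

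Let $B(j,t)=\{i\in\mathcal F: c_{ij}\le t\}$, and let $d_j^{(r)}(S)$ be the least $t$ with $\rho(S\cap B(j,t))\ge r$. No independent subset of $S$ has its $r$-th closest member nearer to $j$ than $d_j^{(r)}(S)$. The matroid greedy algorithm, scanning $S$ in order of distance from $j$, attains this bound for all $r$ at once. So, for any nonnegative weights, the best assignment costs
$$C(S)=\sum_j\sum_r w_j^{(r)}d_j^{(r)}(S)=\sum_j\int_0^\infty\phi_j\big(\rho(S\cap B(j,t))\big)\,dt. \tag{1}$$
Here $\phi_j(k)=\sum_{k<r\le r_j}w_j^{(r)}$ for integers $k\ge0$, and $\phi_j$ is linear between consecutive integers. It is non-increasing and vanishes from $r_j$ on. It is convex when the weights are non-increasing.

**Definition 2.1** *For a vector $y\ge0$ indexed by $\mathcal F$, write $y(A)=\sum_{i\in A}y_i$ and $f(y)=\sum_i f_iy_i$. The fractional rank of $A\subseteq\mathcal F$ is*
$$\rho_y(A)=\min_{X\subseteq\mathcal F}\{\rho(X)+y(A\setminus X)\}.$$

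This is Edmonds' formula [6] for the largest mass that a point of the matroid polytope lying below $y$ can place on $A$. We need only the following properties.

**Proposition 2.1** *(a) $\rho_y(A)$ is non-decreasing in $A$ and in $y$. (b) If $y$ is the indicator vector of $S$, then $\rho_y(A)=\rho(S\cap A)$. (c) Replacing each $y_i$ by $\min\{y_i,1\}$ does not change $\rho_y$.*

**Proof:** Part (a) is immediate. For (b), every $X$ satisfies $\rho(S\cap A)\le\rho(X)+|(S\cap A)\setminus X|$, with equality at $X=S\cap A$. For (c), moving an element $i\in A$ with $y_i\ge1$ into $X$ does not increase the expression being minimized, either before or after the replacement. On sets $X$ containing all such elements, the two expressions agree. ■

Let $t_{j,1}<\dots<t_{j,m_j}$ be the distinct distances from $j$ to the facilities. By the *balls* we mean the nonempty sets $B_{j,s}=B(j,t_{j,s})$ for $1\le s\le m_j$, each with its center and radius. Note that $B_{j,m_j}=\mathcal F$. For convenience put $t_{j,0}=0$ and $B_{j,0}=\emptyset$. The fractional counterpart of (1) is
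$$C(y)=\sum_j\int_0^\infty\phi_j\big(\rho_y(B(j,t))\big)\,dt=\sum_j\sum_{s=0}^{m_j-1}(t_{j,s+1}-t_{j,s})\,\phi_j\big(\rho_y(B_{j,s})\big), \tag{2}$$
where the second equality holds when $\rho_y(\mathcal F)\ge R$. By Proposition 2.1(b), the following is a relaxation of our problem:
$$\text{Minimize } f(y)+C(y)\quad\text{subject to}\quad\rho_y(\mathcal F)\ge R,\qquad 0\le y_i\le1\quad\forall i. \tag{3}$$

To write (3) as a linear program, replace each $\rho_y(B_{j,s})$ by a nonnegative variable bounded above by $\rho(X)+y(B_{j,s}\setminus X)$ for all $X$. The convex function $\phi_j$ is a maximum of $r_j+1$ affine functions. The constraints indexed by $X$ are separated, and $\rho_y$ is evaluated, by minimizing a submodular function. This takes polynomial time, and so does finding an optimal vertex given a separation oracle [8].

Until Section 4.3, the algorithm works with an optimal solution $y$ of (3), and we write $F^*=f(y)$ and $C^*=C(y)$.

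### 2.1 Previous Results

For the free matroid, Jain and Vazirani [13] introduced the problem with equal weights and gave a logarithmic approximation. The ratio 2.408 of [10] was improved to 2.076 by Swamy and Shmoys [20], and to 1.7245 by Byrka, Srinivasan and Swamy [1]. Hajiaghayi et al. [11] obtained a constant factor for arbitrary weights. We do not improve the ratios for the free matroid. The hardness bound of 1.463 for classical facility location [9], now known to be tight for that problem [17, 12], applies to ours as well.

Matroids also appear in the matroid median problem [19, 14] and its fault–tolerant version [4]. There the matroid limits the set of open facilities, and a demand may use any distinct open facilities.

Several of our ingredients come from this literature. Rounding on a laminar family so as to preserve the *number* of facilities in each member is used in [1, 11]. The latter paper also makes balls laminar by absorbing smaller sets, and proves exactness on hierarchically separated trees for fault–tolerant $k$-median. Randomly shifted geometric rounding of distances is used in [14]. Our last phase is the greedy augmentation of [9, 3, 10], with the scaling of [16]. The new ingredient is Theorem 4.1, whose proof follows the uncrossing method of Edmonds and Giles [7].

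## 3 Constructing a Laminar Family

A family of sets is *laminar* if any two members are nested or disjoint. We will assign to every ball a nearby member of a laminar family, whose fractional rank is at least that of the ball. The construction works for any vector $y\ge0$.

**Definition 3.1** *For $\sigma>0$ and $t>0$, let $\lceil t\rceil_\sigma$ be the least point of the grid $\{\sigma5^k:k\in\mathbb Z\}$ that is at least $t$. Let $\lceil0\rceil_\sigma=0$. Put*
$$g_\sigma(t)=t+\tfrac{10}{3}\lceil t\rceil_\sigma,\qquad\lambda=1+\frac{40}{3\ln5}<9.285 .$$
*The scale of the ball $B_{j,s}$ is $\lceil t_{j,s}\rceil_\sigma$.*

We maintain a partition of $\mathcal F$ into blocks. Initially, two facilities share a block exactly when they are at distance zero. A ball $B_{j,s}$ of scale zero is one of these blocks, and for it we set $U_{j,s}=B_{j,s}$. We then perform one round for each positive scale $\Delta$ that occurs, in increasing order.

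- **Step A – Ordering the Balls:** Unmark all blocks. Apply Step B or Step C to each ball of scale $\Delta$, in non-increasing order of fractional rank.

- **Step B – Reusing a Block:** If $B_{j,s}$ meets a marked block, let $U_{j,s}$ be such a block.

- **Step C – Merging Blocks:** Otherwise, merge all blocks that meet $B_{j,s}$ into one block $U_{j,s}$, and mark it.

Let $\mathcal L$ consist of all sets that are blocks at some time. Since the partition only becomes coarser, $\mathcal L$ is laminar.

**Lemma 3.1** *For every ball, $\rho_y(U_{j,s})\ge\rho_y(B_{j,s})$ and $U_{j,s}\subseteq B(j,g_\sigma(t_{j,s}))$.*

**Proof:** Both claims are trivial at scale zero. At a positive scale, $U_{j,s}$ contains the ball for which Step C created it. That ball came no later than $B_{j,s}$ in the same round, which proves the first claim.

We next show by induction that all blocks have diameter at most $\frac{10}{3}\Delta$ after the round of scale $\Delta$. At the start of the round the diameters are at most $\frac{10}{3}\cdot\frac\Delta5=\frac23\Delta$. Step C merges only unmarked blocks, and these were present at the start of the round. All of them meet a ball of diameter at most $2\Delta$. Their union therefore has diameter at most $\frac23\Delta+2\Delta+\frac23\Delta=\frac{10}{3}\Delta$.

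The second claim follows because $U_{j,s}$ meets $B_{j,s}$. ■

**Lemma 3.2** *Given numbers $a_{j,s}\ge0$, one for each ball, we can find in polynomial time a rational $\sigma$ with*
$$\sum_{j,s}a_{j,s}\,g_\sigma(t_{j,s})\le\lambda\sum_{j,s}a_{j,s}\,t_{j,s}.$$

**Proof:** If all radii are zero, any $\sigma$ works. Otherwise take $\sigma=5^\theta$ with $\theta$ uniform in $[0,1)$. For $t>0$, the quantity $\log_5(\lceil t\rceil_\sigma/t)$ is uniform in $[0,1)$. Thus $\lceil t\rceil_\sigma$ has mean $4t/\ln5$, and $g_\sigma(t)$ has mean $\lambda t$. Hence some $\sigma$ satisfies the inequality.

Decrease this $\sigma$ continuously until a positive radius lies on the grid. No $\lceil t_{j,s}\rceil_\sigma$ increases along the way, and taking that radius as $\sigma$ gives the same grid. So it suffices to try each positive radius and keep the one with the smallest left hand side. ■

## 4 The Algorithm

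The algorithm has two phases. The first rounds $y$ on the family $\mathcal L$. The second opens further facilities to bring down the assignment cost.

### 4.1 Phase 1: Rounding

In [10], neighborhoods are processed from the smallest outward, and a cheapest facility is opened in each. This rule fails for matroids, even on a chain $B_1\subset\dots\subset B_N$ where we want rank $t$ in $B_t$.

To see this, take a partition matroid. A facility $b_0\in B_1$ of cost 2 is alone in its class. Class $t$ has a facility $b_t$ of cost 1 that first appears in $B_t$. For $t<N$ it also has a facility $b_t'$ of cost 0 that first appears in $B_{t+1}$. The set $\{b_0,b'_1,\dots,b'_{N-1}\}$ meets all requirements at cost 2. Repeatedly opening the cheapest facility that raises the rank gives $\{b_1,\dots,b_N\}$, at cost $N$.

We therefore make all the choices together. Let $\mathcal L$ be any laminar family of nonempty subsets of $\mathcal F$, with integers $\ell_A\le u_A$ for each $A\in\mathcal L$. Let $Q$ be the polytope of vectors $(z,v)$ satisfying
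$$\begin{array}{ll}
v_A\le\rho(X)+z(A\setminus X)&\forall A\in\mathcal L,\ X\subseteq\mathcal F\\
\ell_A\le v_A\le u_A&\forall A\in\mathcal L\\
0\le z_i\le1&\forall i\in\mathcal F.
\end{array}$$

We use two standard facts. First, a nonempty rational polytope has integral vertices if every linear function with integer coefficients has an integer minimum on it ([7]; [18, Corollary 22.1a]). Second, consider a 0–1 matrix whose rows are the edges of a rooted tree, and each of whose columns is the incidence vector of a (possibly empty) path directed toward the root. Such a matrix is a network matrix, and hence totally unimodular [18, Section 19.3].

**Theorem 4.1** *For every matroid and every laminar family, all vertices of $Q$ are integral.*

**Proof:** Assume $Q\ne\emptyset$, and fix a linear function $\gamma(z,v)$ with integer coefficients. Let $H$ be the box given by the bounds on $z$ and $v$. Denote the slack of the remaining constraints by
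$$e_{A,X}(z,v)=\rho(X)+z(A\setminus X)-v_A.$$
By linear programming duality,
$$\min_Q\gamma=\max_{\pi\ge0}h(\pi),\qquad\text{where}\quad h(\pi)=\min_{(z,v)\in H}\Big\{\gamma(z,v)-\sum_{A,X}\pi_{A,X}\,e_{A,X}(z,v)\Big\}.$$

*Uncrossing.* For members $A\subseteq A'$ of $\mathcal L$ and any $X,X'\subseteq\mathcal F$, the following holds everywhere on $H$:
$$e_{A,X}+e_{A',X'}\ \ge\ e_{A,X\cap X'}+e_{A',X\cup X'}. \tag{4}$$
The terms in $v$ are the same on both sides, and the rank terms compare by submodularity. For $i\in A$, the variable $z_i$ has the same coefficient on both sides. For $i\in A'\setminus A$, it appears on the left when $i\notin X'$, and on the right only when $i\notin X\cup X'$. Since $z\ge0$, this proves (4).

Fix a maximizer of $h$. The maximizers with the same total $\sum\pi_{A,X}$ form a compact set. From this set choose $\pi$ to maximize
$$\Pi=\sum_{A,X}\pi_{A,X}\,(|A|+|X|)^2,$$
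and let $\mathcal K$ be the set of pairs $(A,X)$ with $\pi_{A,X}>0$. Order pairs by inclusion in both components. We claim that *any two pairs of $\mathcal K$ whose first components intersect are comparable.*

Let $(A,X)$ and $(A',X')$ be two such pairs. By laminarity we may assume $A\subseteq A'$. Subtract a small $\varepsilon>0$ from their multipliers, and add $\varepsilon$ to those of $(A,X\cap X')$ and $(A',X\cup X')$. The total is unchanged, and by (4) the value of $h$ does not decrease. The change in $\Pi$ is
$$2\varepsilon\,|X\setminus X'|\,\big(|A'\setminus A|+|X'\setminus X|\big),$$
which must be zero by the choice of $\pi$. So either $X\subseteq X'$, or else $A=A'$ and $X'\subseteq X$. This proves the claim.

*Total unimodularity.* The pairs of $\mathcal K$ above a given pair $(A,X)$ form a chain, since their first components all contain $A\neq\emptyset$. Make each non-maximal pair a child of the least pair strictly above it, and make the maximal pairs children of a new root. Identify each pair with the edge to its parent.

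The variable $z_i$ occurs in $e_{A,X}$ exactly when $i\in A$ and $i\notin X$. By the claim, the pairs of $\mathcal K$ with this property form a chain. A pair lying between two of them also has the property: its first component contains that of the lower pair, and its second component is contained in that of the upper pair. So these pairs form a path directed toward the root.

The variable $v_A$ occurs in the pairs with first component $A$. These too form a chain, and any pair between two of them has first component $A$. So they also form such a path. After negating the columns of $v$, the coefficient matrix of the constraints in $\mathcal K$ is therefore a network matrix.

It follows that $Q'=\{(z,v)\in H: e_{A,X}\ge0\text{ for all }(A,X)\in\mathcal K\}$ has integral vertices. Since $\pi$ is supported on $\mathcal K$ and $Q\subseteq Q'$,
$$h(\pi)\le\min_{Q'}\gamma\le\min_Q\gamma=h(\pi).$$
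Thus $\min_Q\gamma$ equals $\min_{Q'}\gamma$, which is an integer. ■

**Lemma 4.1** *Let $y\in[0,1]^{\mathcal F}$ be any rational vector and let $\mathcal L$ be a laminar family of nonempty sets. For $A\in\mathcal L$, let $\psi_A$ be a non-increasing function on $[0,\infty)$ that is linear between consecutive integers, given by its rational values at the integers. In polynomial time we can find a set $S$ with $\rho(S\cap A)\ge\lfloor\rho_y(A)\rfloor$ for all $A\in\mathcal L$, and*
$$f(S)+\sum_A\psi_A\big(\rho(S\cap A)\big)\le f(y)+\sum_A\psi_A\big(\rho_y(A)\big).$$

**Proof:** Take $\ell_A=\lfloor\rho_y(A)\rfloor$ and $u_A=\lceil\rho_y(A)\rceil$. The point given by $z=y$ and $v_A=\rho_y(A)$ lies in $Q$. The function $f(z)+\sum_A\psi_A(v_A)$ is affine on $Q$, so we can find a vertex $(z,v)$ minimizing it, separating as in Section 2. By Theorem 4.1, $z$ is the indicator vector of a set $S$. The constraint with $X=S\cap A$ gives $\rho(S\cap A)\ge v_A\ge\ell_A$. The cost bound follows because each $\psi_A$ is non-increasing. ■

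**Lemma 4.2** *For any rational $\mu>0$, we can find in polynomial time a feasible set $S$ with*
$$f(S)+\mu C(S)\le F^*+\mu\lambda C^*.$$

**Proof:** Let $p_{j,s}=\phi_j(\rho_y(B_{j,s}))$. For $1\le s\le m_j$, let $a_{j,s}=p_{j,s-1}-p_{j,s}\ge0$. Since $p_{j,m_j}=0$ and $t_{j,0}=0$, summation by parts in (2) gives $C^*=\sum_{j,s}a_{j,s}t_{j,s}$.

Choose $\sigma$ by Lemma 3.2, and construct $\mathcal L$ and the sets $U_{j,s}$ as in Section 3. Put $U_{j,0}=\emptyset$. For $0\le s<m_j$, put $G_{j,s}=g_\sigma(t_{j,s+1})-g_\sigma(t_{j,s})\ge0$. Obtain $S$ from Lemma 4.1 with
$$\psi_A=\mu\sum_{(j,s):\ s<m_j,\ U_{j,s}=A}G_{j,s}\,\phi_j .$$

By Lemma 3.1, $\rho_y(U_{j,m_j})\ge\rho_y(\mathcal F)\ge R$. Hence $\rho(S)\ge R$, and $S$ is feasible.

For $g_\sigma(t_{j,s})\le t<g_\sigma(t_{j,s+1})$, Lemma 3.1 gives $U_{j,s}\subseteq B(j,t)$. For $t\ge g_\sigma(t_{j,m_j})$, the integrand in (1) vanishes. Therefore
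$$\begin{aligned}
f(S)+\mu C(S)&\le f(S)+\mu\sum_j\sum_{s=0}^{m_j-1}G_{j,s}\,\phi_j\big(\rho(S\cap U_{j,s})\big)\\
&\le F^*+\mu\sum_j\sum_{s=0}^{m_j-1}G_{j,s}\,\phi_j\big(\rho_y(U_{j,s})\big)\\
&\le F^*+\mu\sum_j\sum_{s=0}^{m_j-1}G_{j,s}\,p_{j,s}\ =\ F^*+\mu\sum_{j}\sum_{s=1}^{m_j}a_{j,s}\,g_\sigma(t_{j,s}).
\end{aligned}$$
The second inequality is Lemma 4.1, the terms with $s=0$ being equal on both sides. The third uses Lemma 3.1. By the choice of $\sigma$, the last sum is at most $\lambda C^*$. ■

Taking $\mu=1$ already gives a 9.29 approximation. If the balls are laminar to begin with, we can skip Section 3 and run the same proof with $U_{j,s}=B_{j,s}$ and with $t$ in place of $g_\sigma(t)$. The cost is then at most $F^*+C^*$, and we have:

**Theorem 4.2** *If the weights are non-increasing and the balls form a laminar family, then facility location with independent backups can be solved exactly in polynomial time. In particular, this holds on ultrametrics, and when all demands are at one point.*

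### 4.2 Phase 2: Adding Facilities

In Lemma 4.2 the whole loss falls on $C^*$, so it pays to open more facilities. For a feasible set $S$, define $\mathrm{Save}(i)=C(S)-C(S\cup\{i\})\ge0$. The next lemma is the matroid analogue of the inequality behind Lemma 4.7 of [10].

**Lemma 4.3** *For every feasible $S$, we have $\sum_iy_i\,\mathrm{Save}(i)\ge C(S)-C^*$.*

**Proof:** Fix $j$ and $t$. Let $B=B(j,t)$, let $X$ be the span of $S\cap B$, and let $k=\rho(X)$. Adding any facility of $B\setminus X$ raises $\rho(S\cap B)$ to $k+1$. This lowers the integrand of (1) by $\omega=\phi_j(k)-\phi_j(k+1)\ge0$. Adding any other facility leaves it unchanged. The $y$-weighted sum of the decreases is thus
$$\omega\,y(B\setminus X)\ \ge\ \omega\,(\rho_y(B)-k)\ \ge\ \phi_j(k)-\phi_j(\rho_y(B)).$$
The first inequality is Definition 2.1. The second holds because $\phi_j$ is convex and $-\omega$ is a subgradient at $k$. Integrating over $t$ and summing over $j$ proves the lemma. ■

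If $F^*=0$, we open the support of $y$. By Proposition 2.1 this is feasible and costs at most $C^*$. So assume $F^*>0$.

Set $\delta=5.1$, and start from the set $S=S_0$ given by Lemma 4.2 with $\mu=1/\delta$. Write $x=C(S)-C^*$. As long as $x>F^*$, add to $S$ a facility $i$ with
$$\mathrm{Save}(i)>0\qquad\text{and}\qquad F^*\,\mathrm{Save}(i)\ge f_i\,x. \tag{5}$$

Such a facility exists. By Lemma 4.3 some $i$ has $y_i\,\mathrm{Save}(i)>0$. If all such $i$ violated (5), then summing over them with weights $y_i$ would give $F^*\sum_iy_i\,\mathrm{Save}(i)<F^*x$, contradicting Lemma 4.3. Each step adds a new facility, so there are at most $|\mathcal F|$ steps.

**Lemma 4.4** *The final solution costs at most $(1+\ln\delta)F^*+\big(1+\frac{\lambda-1}{\delta}\big)C^*$.*

**Proof:** Let $\Theta(x)=x$ for $x\le F^*$, and $\Theta(x)=F^*(1+\ln(x/F^*))$ for $x>F^*$. This function is concave and differentiable. In each step, concavity and (5) give
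$$\Theta\big(x-\mathrm{Save}(i)\big)\le\Theta(x)-\frac{F^*}{x}\,\mathrm{Save}(i)\le\Theta(x)-f_i .$$
So $f(S)+\Theta(C(S)-C^*)$ never increases. At the end it equals $f(S)+C(S)-C^*$.

The tangent at $\delta F^*$ gives $\Theta(x)\le F^*\ln\delta+x/\delta$ for all $x$. Applying this to $S_0$, the final cost is at most
$$C^*+f(S_0)+F^*\ln\delta+\frac{C(S_0)-C^*}{\delta}.$$
It remains to substitute $f(S_0)+C(S_0)/\delta\le F^*+\lambda C^*/\delta$. ■

Since $\ln5.1<1.63$ and $(\lambda-1)/5.1<1.63$, we have:

**Theorem 4.3** *For any matroid, any requirements and non-increasing weights, metric facility location with independent backups has a deterministic polynomial time 2.63 approximation. The guarantee holds against the relaxation (3).*

### 4.3 Arbitrary Weights

If the weights may increase, $\phi_j$ need not be convex, and (3) is no longer a linear program. Section 3 and Lemma 4.1 did not use convexity, so we only need a different relaxation. As in [11], we use constraints of the knapsack cover type [2], followed by filtering [15].

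For $1\le r\le r_j$, let the variable $q_{j,s}^{(r)}\in[0,1]$ indicate that the open facilities in $B_{j,s}$ have rank at least $r$. Fix $q_{j,0}^{(r)}=0$ and $q_{j,m_j}^{(r)}=1$, and write
$$D_j^{(r)}=\sum_{s=0}^{m_j-1}(t_{j,s+1}-t_{j,s})\big(1-q_{j,s}^{(r)}\big).$$
We minimize $f(y)+\sum_{j,r}w_j^{(r)}D_j^{(r)}$ over $q$ and $y\in[0,1]^{\mathcal F}$, subject to
$$y(B_{j,s}\setminus X)\ge q_{j,s}^{(r)}\,\big(r-\rho(X)\big)\qquad\forall j,s,r\text{ and }X\subseteq\mathcal F. \tag{6}$$
A feasible set $S$, with the intended 0–1 values of $q$, satisfies (6) and has $D_j^{(r)}=d_j^{(r)}(S)$. So this is a relaxation. The constraints (6) are separated by minimizing the submodular function $q_{j,s}^{(r)}\rho(X)+y(B_{j,s}\setminus X)$. Let $(y,q)$ be an optimal solution.

**Lemma 4.5** *For rational $\beta\in(0,1)$, we can find in polynomial time a feasible $S$ with*
$$f(S)\le\frac{f(y)}{\beta}\qquad\text{and}\qquad C(S)\le\frac{\lambda}{1-\beta}\sum_{j,r}w_j^{(r)}D_j^{(r)}.$$

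**Proof:** Let $s(j,r)$ be the first index $s$ with $q_{j,s}^{(r)}\ge\beta$. All earlier indices have $1-q_{j,s}^{(r)}>1-\beta$, so $t_{j,s(j,r)}\le D_j^{(r)}/(1-\beta)$.

Put $\hat y_i=\min\{1,y_i/\beta\}$. When $\rho(X)<r$, constraint (6) gives $\rho(X)+y(B_{j,s(j,r)}\setminus X)/\beta\ge r$. The same inequality is trivial when $\rho(X)\ge r$. By Proposition 2.1(c), $\rho_{\hat y}(B_{j,s(j,r)})\ge r$.

Choose $\sigma$ by Lemma 3.2 with $a_{j,s}=\sum_{r:\,s(j,r)=s}w_j^{(r)}$. Construct $\mathcal L$ for $\hat y$, and apply Lemma 4.1 to $\hat y$ with all $\psi_A=0$. The resulting set has $f(S)\le f(y)/\beta$.

By Lemmas 3.1 and 4.1, $\rho(S\cap U_{j,s(j,r)})\ge r$ for all $j$ and $r$. So $S$ is feasible and $d_j^{(r)}(S)\le g_\sigma(t_{j,s(j,r)})$. Multiplying by the weights and summing gives
$$C(S)\le\lambda\sum_{j,r}w_j^{(r)}\,t_{j,s(j,r)},$$
which proves the bound. ■

Setting $\beta=1/10.29$, we have:

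**Theorem 4.4** *For any matroid, any requirements and arbitrary nonnegative weights, metric facility location with independent backups has a deterministic polynomial time 10.29 approximation.*

## 5 Two Kinds of Failure

Suppose now that the facilities serving a demand must be independent in each of two partition matroids. Equivalently, the facilities are the edges of a bipartite graph, and demand $j$ must be connected to a matching of size $r_j$.

We reduce from set cover, with elements $1,\dots,N$, sets $T_1,\dots,T_m$ and optimum $\kappa\ge1$. Let $K=N(m+N)$. The left vertices of the graph are $u_1,\dots,u_m$ and $x_1,\dots,x_N$. The right vertices are $u'_1,\dots,u'_m$, $x'_1,\dots,x'_N$ and one more vertex $o$. The facilities are placed on a line as follows.

| Facility | Opening cost | Position |
|---|---|---|
| $u_ko$, for each $k$ | 1 | $0$ |
| $u_ku'_k$, for each $k$ | 0 | $0$ |
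| $x_ju'_k$, whenever $j\in T_k$ | 0 | $K^{2j}$ |
| $x_jx'_j$, for each $j$ | 0 | $K^{2j+2}$ |

For each element $j$ there is a demand at position $0$, with $r_j=m+j$ and all weights equal to $K^{-2j-1}$. The instance has polynomial encoding length.

**Lemma 5.1** *This instance has a solution of cost at most $\kappa+1$. From any solution of cost $Z$ we can obtain a set cover of size at most $Z$.*

**Proof:** Open all facilities of cost 0, and open $u_ko$ for each $T_k$ in an optimal cover. For demand $j$, pick a set $T_k\ni j$ in the cover. Use the edges $u_ko$ and $x_ju'_k$, the edges $u_lu'_l$ for $l\ne k$, and the edges $x_lx'_l$ for $l<j$. They form a matching of size $m+j$ within distance $K^{2j}$. So demand $j$ pays at most $(m+j)/K\le1/N$, and the total cost is at most $\kappa+1$.

Conversely, if $Z\ge K$, take all $m\le K$ sets. If $Z<K$, demand $j$ uses no facility at distance $K^{2j+2}$ or more. The closer facilities have their left endpoints among $u_1,\dots,u_m,x_1,\dots,x_j$, so all $m+j$ of these vertices are matched. The edge $x_jx'_j$ is too far away, so $x_j$ is matched to some $u'_k$ with $j\in T_k$. This forces $u_k$ to be matched to $o$. Hence the sets $T_k$ with $u_ko$ open form a cover, and there are at most $Z$ of them. ■

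An $\alpha$ approximation therefore yields a cover of size at most $\alpha(\kappa+1)\le2\alpha\kappa$. Approximating set cover within some constant times $\log(m+N)$ is NP-hard [5], and $n$ is polynomial in $m+N$. Thus:

**Theorem 5.1** *There is a constant $\eta>0$ such that the problem with two partition matroids is NP-hard to approximate within $\eta\log n$. This holds even on a line, with all demands at one point and with the weights of each demand all equal.*

With one matroid, instances of this form are solved exactly by Theorem 4.2. For one matroid, general metrics and non-increasing weights, the best possible ratio lies between 1.463 and 2.63, and we do not know whether it exceeds the best ratio for the free matroid. We also leave open the $k$-median version, since Theorem 4.1 does not allow for a bound on the number of open facilities.
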